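# A Quantitative Version of Debreu's Theorem: Risk Aversion and the Mean Number of Equilibria in Concave Exchange Economies

Claude

*Autonomous unpublished manuscript*

Debreu deduced from the Sard theorem that a smooth exchange economy has finitely many equilibria for almost every endowment. We study how large this number can be on average. Consider $m$ consumers and $\ell$ goods, and suppose that the utility functions are concave and monotone, possibly nonsmooth, with relative risk aversion at most $\gamma$ along the diagonal. We prove that the mean number of equilibrium prices over a cube of strictly positive endowments is at most $C(1+\gamma)^{(\ell-1)/2}$, where $C$ does not depend on the utility functions. The exponent is optimal when $m\ge\ell$. Under an additional uniform monotonicity condition with a fixed constant $\alpha\in(0,1)$, the optimal exponent is $(\min\{m,\ell\}-1)/2$ for all $m,\ell\ge2$. For concave monotone utility functions that are homogeneous of degree one, the mean is bounded by a constant.

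*Keywords:* Sard theorem, nonsmooth equation, concave utility function, number of equilibria, risk aversion, mixed discriminant.

*2020 Mathematics Subject Classification:* 49J52, 91B50, 52A39.

## 1. Introduction

By the Sard theorem [15], an equation $f(x)=y$ given by a proper $C^1$-map between spaces of equal dimension has finitely many solutions for almost every $y$. Debreu [2] derived from this a basic fact of equilibrium theory: if demand is $C^1$ and satisfies a boundary condition, then almost every endowment has finitely many equilibrium prices.

Demand often fails to be $C^1$, and Debreu's theorem has been one of the main motivations for Sard theorems for nonsmooth equations. Rader [13] treated demand functions that are differentiable almost everywhere and preserve null sets, and Shannon [17] developed the corresponding theory of regular equations. Páscoa and Werlang [11] obtained generic local uniqueness for concave utility functions whose bordered Hessian is nonsingular almost everywhere. Shannon and Zame [18] worked with quadratic concavity. More recently, Ha [4] proved a Sard theorem for continuous selections of essentially smooth Lipschitz maps, deduced generic finiteness for the associated equations, and proposed applications to economies.

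These theorems do not say how many equilibria to expect, although the predictive value of a model depends on this number being small. What is known lies mostly at two extremes. Low risk aversion, together with restrictions such as separable utility or collinear endowments, gives uniqueness; see the survey [19]. Without restrictions, the set of equilibrium prices at a given endowment is essentially arbitrary [8], and the number of equilibria is unbounded even for homothetic preferences [7]. Closest to our subject is Balasko's result [1] that, for smooth economies, the endowments in a compact set with at least $n$ equilibria have measure $O(1/n)$. The constant there depends on the demand functions. For semi-algebraic economies, one can also bound the number of equilibria in terms of the defining polynomials [6].

In this paper, we bound the mean number of equilibria by risk aversion alone. Let there be $m\ge2$ consumers and $\ell\ge2$ goods. Let the utility functions be concave and monotone, with relative risk aversion at most $\gamma$ along the single ray spanned by $(1,\dots,1)$. Denote by $\overline N$ the mean number of equilibrium prices when the endowment is uniformly distributed on $[a,b]^{m\ell}$, where $0<a<b$. We prove the following assertions.

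(i) One has
$$\overline N\le C(1+\gamma)^{(\ell-1)/2},$$
where $C$ depends only on $\ell$, $b/a$ and, polynomially, on $m$.

(ii) If the utility functions are also uniformly monotone with constant $\alpha\in(0,1]$ (Definition 2.6), then the exponent can be replaced by $(\min\{m,\ell\}-1)/2$, with $C$ depending also on $\alpha$.

(iii) The exponent in (i) is optimal whenever $m\ge\ell$. The exponent in (ii) is optimal for all $m$, $\ell$ and all $\alpha<1$. Both are attained by real analytic, strictly concave utility functions.

To our knowledge these bounds are new even for smooth economies. They require neither differentiability nor strict concavity. We do not determine the optimal exponent when $m<\ell$ and uniform monotonicity is dropped.

We describe equilibria by Negishi's welfare weights [10] and count them with the area formula. The Jacobian expands into mixed discriminants, each involving at most $\ell-1$ consumers. These are estimated by volumes of images of monotone maps, one of which comes from Hildenbrand's observation [5] that averaging over income makes demand monotone. The square root appears because concavity controls the *squares* of the income effects. Minty's parametrization [9] and Rader's version of the Sard theorem then carry the estimate over to nonsmooth utility functions.

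Section 2 collects tools and definitions. Section 3 proves a preparatory estimate for smooth convex bodies, and Section 4 derives (i) and (ii) from it. Section 5 contains the proof of (iii) and some applications.

## 2. Preliminaries

**Notations.** We put $d:=\ell-1$, $\mathbf 1:=(1,\dots,1)\in\mathbb R^\ell$ and $\Delta:=\{p\in\mathbb R^\ell_+: p\cdot\mathbf 1=1\}$. Lebesgue measure is denoted by $\operatorname{mes}$. Vectors are ordered coordinatewise and symmetric matrices by positive semidefiniteness. We write $\operatorname{sym}B:=(B+B^T)/2$.

Let $\Omega\subset\mathbb R^n$ be open. A point $y$ is a *Rader regular value* of $f:\Omega\to\mathbb R^n$ if $f$ is Fréchet differentiable with invertible derivative at every point of $f^{-1}(y)$.

**Proposition 2.1.** ([13, Lemma 2]; see also [4, Theorem 2.9(i)]) *If $f$ is locally Lipschitz, then almost every $y\in\mathbb R^n$ is a Rader regular value of $f$.*

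**Lemma 2.2.** *Let $f$ be continuous, let $y$ be a Rader regular value of $f$, and let $f(z)=y$. Then every sufficiently small closed ball $B$ centered at $z$ has the following property: if continuous maps $f_\nu$ converge to $f$ uniformly on $B$, then $y\in f_\nu(B)$ for all large $\nu$.*

**Proof.** For small $B$ and large $\nu$, we have $|f_\nu(z')-y-f'(z)(z'-z)|<|f'(z)(z'-z)|$ on $\partial B$. Hence $\deg(f_\nu,B,y)=\pm1$. □

The *mixed discriminant* $D$ is the symmetric $d$-linear form on $d\times d$ matrices with $D(B,\dots,B)=\det B$. Expanding $\det\sum_k t_ku_kv_k^T$ gives
$$d!\,D(u_1v_1^T,\dots,u_dv_d^T)=\det(u_1,\dots,u_d)\det(v_1,\dots,v_d). \tag{1}$$

**Lemma 2.3.** (a) *If $0\le B_k\le B_k'$ for all $k$, then $0\le D(B_1,\dots,B_d)\le D(B'_1,\dots,B'_d)$.*

(b) *If $\mathbf S$ is a list of $d-r$ positive semidefinite matrices and $\mu_i,\zeta_i\in\mathbb R^d$, then*
$$D\big((\mu_i\zeta_i^T)_{i\le r},\mathbf S\big)^2\le D\big((\mu_i\mu_i^T)_{i\le r},\mathbf S\big)\,D\big((\zeta_i\zeta_i^T)_{i\le r},\mathbf S\big).$$
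*The left side vanishes if the $\mu_i$ or the $\zeta_i$ are linearly dependent.*

**Proof.** Write each positive semidefinite matrix as a sum of matrices $vv^T$ and use (1). This gives nonnegativity, and monotonicity follows by multilinearity. The same expansion and the Cauchy–Schwarz inequality give (b). □

**Lemma 2.4.** *Let $U\subset\mathbb R^n$ be open and convex, and let $F:U\to\mathbb R^n$ be $C^1$ with $\operatorname{sym}F'$ positive definite. Then $\int_E\det\operatorname{sym}F'\le\operatorname{mes}F(E)$ for every Borel set $E\subset U$.*

**Proof.** The map $F$ is strictly monotone, hence injective. With $B=\operatorname{sym}F'$ we have $F'=B^{1/2}(\mathrm{Id}+W)B^{1/2}$, where $W$ is skew-symmetric. The eigenvalues of $W$ are imaginary, so $\det F'\ge\det B$. The change of variables formula completes the proof. □

We now describe the economies under study.

**Definition 2.5.** A *utility function* is a concave, upper semicontinuous, nondecreasing function $u:\mathbb R^\ell_+\to[-\infty,\infty)$ such that $g(t):=u(t\mathbf 1)$ is finite and strictly increasing on $(0,\infty)$.

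Let $u_1,\dots,u_m$ be utility functions and let $e=(e_1,\dots,e_m)$ with $e_i\in(0,\infty)^\ell$. A vector $p\in\Delta$ is an *equilibrium price* for $e$ if there are $x_1,\dots,x_m$ such that $\sum x_i=\sum e_i$ and each $x_i$ maximizes $u_i$ on $\{x\in\mathbb R^\ell_+:p\cdot x\le p\cdot e_i\}$. The number of equilibrium prices, possibly infinite, is denoted by $N(e)$. □

Below, $g'$ denotes the right derivative of $g$. It is positive and nonincreasing.

**Definition 2.6.** Let $\gamma\ge0$ and $0<\alpha\le1$. A utility function $u$ has *relative risk aversion at most $\gamma$ along the diagonal* if

$(R_\gamma)$ $\quad t\mapsto t^\gamma g'(t)$ is nondecreasing.

It is *uniformly monotone with constant $\alpha$* if

$(U_\alpha)$ $\quad u(x)\ge g(t)$ implies $u(x+t'\mathbf 1)\ge g(t+\alpha t')$, for all $x\in\mathbb R^\ell_+$ and $t,t'>0$. □

For $g\in C^2$, condition $(R_\gamma)$ reads $-tg''/g'\le\gamma$. Condition $(U_\alpha)$ says that a sure gift of size $t'$ raises the certainty equivalent of any bundle by at least $\alpha t'$.

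**Example 2.7.** A utility function that is positively homogeneous of degree one satisfies $(R_0)$. It is superadditive, so it also satisfies $(U_1)$. Expected utility with nonincreasing absolute risk aversion satisfies $(U_1)$ by Pratt's theorem [12]. □

## 3. A preparatory estimate for smooth convex bodies

In this section a consumer is represented by a nonempty compact convex set $K\subset\mathbb R\times\mathbb R^\ell$ of pairs (utility level, bundle). Put
$$h(\lambda,p):=\max\{\lambda s-p\cdot x:(s,x)\in K\}. \tag{2}$$
We call $K$ *smooth* if, away from the origin, $h$ is $C^\infty$ and its Hessian has rank $\ell$. The kernel of the Hessian is then spanned by $(\lambda,p)$, and the unique maximizer in (2) is $(s,x)(\lambda,p)=(\partial_\lambda h,-\nabla_ph)$.

We parametrize the hyperplane $p\cdot\mathbf 1=1$ by $q=(p_1,\dots,p_d)$ and put $P:=\{q\in\mathbb R^d:|q|<2\}$. For a compact set $G\subset(0,\infty)\times\mathbb R$ and $j\in\mathbb Z$, define
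$$G^j:=\{s:(\lambda,s)\in G\text{ for some }\lambda\in[2^j,2^{j+1}]\},$$
$$n(G):=\#\{j:G^j\ne\emptyset\},\qquad L(G):=\sum_j2^j\operatorname{mes}G^j.$$

**Theorem 3.1.** *Let $R,n,L\ge1$. Let $K_1,\dots,K_m$ be smooth, with $|x|\le R$ for $(s,x)\in K_i$, and let $G_1,\dots,G_m$ be compact sets with $n(G_i)\le n$ and $L(G_i)\le L$. Denote by $\widetilde N(e)$ the number of $(\lambda_1,\dots,\lambda_m,q)\in(0,\infty)^m\times P$ such that*
$$\sum_ix_i(\lambda_i,p)=\sum_ie_i,\qquad p\cdot x_i(\lambda_i,p)=p\cdot e_i,\qquad(\lambda_i,s_i(\lambda_i,p))\in G_i\quad(i\le m).$$
*Then, for $Q=[a,a+1]^{m\ell}$,*
$$\int_Q\widetilde N(e)\,de\le C\max\{n^{r/2}L^k: r,k\in\mathbb Z_{\ge0},\ r\le m-1,\ r+2k\le d\}.$$

Here and throughout the section, $C$ denotes a quantity of the form $c_1(mR)^{c_2}$, with $c_1,c_2$ depending only on $\ell$. It may change from line to line.

We first fix coordinates, omitting the index $i$. A bundle $x$ is described by $(\xi,x_\ell)$, where $\xi:=(x_k-x_\ell)_{k\le d}$. This change of variables preserves volume, and $p\cdot x=q\cdot\xi+x_\ell$.

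Regard $h$ as a function of $(\lambda,q)$. Its Hessian is then positive definite, because $(\lambda,p)$ is not tangent to the hyperplane $p\cdot\mathbf 1=1$. We have $s=h_\lambda$ and $\xi=-h_q$, and the expenditure is $w:=p\cdot x=\lambda h_\lambda-h$. For $\lambda>0$ put
$$\tau:=w_\lambda=\lambda h_{\lambda\lambda}>0,\qquad\mu:=-\frac{h_{\lambda q}}{\tau},\qquad A:=h_{qq},\qquad S:=A-\frac{h_{\lambda q}h_{\lambda q}^T}{h_{\lambda\lambda}}=A-\lambda\tau\mu\mu^T.$$
Since $S$ is a Schur complement of a positive definite matrix,
$$0\le S\le A,\qquad\tau\mu\mu^T\le A/\lambda. \tag{3}$$
From $dw=\tau\,d\lambda+(\xi-\lambda\tau\mu)\cdot dq$ and $d\xi=\tau\mu\,d\lambda-A\,dq$ we obtain the Slutsky equation
$$d\xi=\mu\,(dw-\xi\cdot dq)-S\,dq. \tag{4}$$
Thus $\mu$ is the income effect and $-S$ is the substitution matrix.

The proof of Theorem 3.1 uses two lemmas. The first adapts Hildenbrand's argument [5].

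**Lemma 3.2.** *For $q\in P$ we have $\int_0^\infty\tau\,d\lambda\le C$, and $\bar S(q):=\int_0^\infty S\tau\,d\lambda$ is finite. There is a $C^1$-map $X:P\to\mathbb R^d$ with $|X|\le C$ and $\operatorname{sym}X'\ge\mathrm{Id}+\bar S$.*

**Proof.** The first assertion holds because $\tau=w_\lambda$ and $|w|\le C$.

Put $\rho=\lambda/(1+\lambda)$. By homogeneity $x(\lambda,p)=x(\rho,(1-\rho)p)$. Hence $\xi$ and $w=p\cdot x$ extend smoothly to $(\rho,q)\in[0,1]\times P$. At both endpoints we have $w_q=\xi$. Indeed, $w=-h(0,q)$ at $\rho=0$, while $x$ does not depend on $q$ at $\rho=1$.

Let $Y(q):=\int_0^1\xi w_\rho\,d\rho$, so that $|Y|\le C$. Differentiating and integrating by parts gives
$$Y'=\int_0^1\big(w_\rho\,\xi_q-\xi_\rho w_q^T\big)\,d\rho+\big[\xi\xi^T\big]_0^1.$$
For $0<\rho<1$, equation (4) gives $\xi_\rho=\mu w_\rho$ and $\xi_q=\mu(w_q-\xi)^T-S$. The integrand therefore equals $-Sw_\rho-\xi_\rho\xi^T$. It follows that $\bar S$ is finite and
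$$\operatorname{sym}Y'=-\bar S+\tfrac12\big[\xi\xi^T\big]_0^1.$$
Take $X(q):=Cq-Y(q)$. □

Let $\chi_i(\lambda_i,q)$ be the indicator of the condition $(\lambda_i,s_i)\in G_i$.

**Lemma 3.3.** *Let $\mathcal A\subset\{1,\dots,m\}$ have between $1$ and $\ell$ elements, and put $T:=\mathrm{Id}+\sum_{i\in\mathcal A}\bar S_i$. For disjoint sets $I,J\subset\mathcal A$,*
$$\int_P\int\det\Big(T+\sum_{i\in I}A_i+\sum_{i\in J}S_i\Big)\prod_{i\in I}\frac{\chi_i\,d\lambda_i}{\lambda_i}\prod_{i\in J}\chi_i\tau_i\,d\lambda_i\;dq\le Cn^{|I|}L^{|J|}.$$

**Proof.** Let $X:=\sum_{i\in\mathcal A}X_i$, with $X_i$ from Lemma 3.2. Then $\operatorname{sym}X'\ge T$. Fix $(\lambda_i)_{i\in I}$ and define on $P\times(0,\infty)^J$ the map
$$F\big(q,(\lambda_i)_{i\in J}\big):=\Big(X(q)-\sum_{i\in I\cup J}\xi_i,\ (s_i)_{i\in J}\Big)=(X,0)+\nabla\sum_{i\in I\cup J}h_i.$$
The matrix $\operatorname{sym}F'$ is positive definite, and its $\lambda$-block is diagonal with entries $\tau_i/\lambda_i$. Taking the Schur complement of this block, we get
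$$\det\operatorname{sym}F'\ge\det\Big(T+\sum_{i\in I}A_i+\sum_{i\in J}S_i\Big)\prod_{i\in J}\frac{\tau_i}{\lambda_i}.$$

Given integers $(j_i)_{i\in J}$, let $E$ be the set where $\chi_i=1$ and $\lambda_i\in[2^{j_i},2^{j_i+1}]$ for all $i\in J$. Then $F(E)$ is contained in the product of a ball of radius $C$ and the sets $G_i^{j_i}$. By Lemma 2.4,
$$\int_E\det\Big(T+\sum_{i\in I}A_i+\sum_{i\in J}S_i\Big)\prod_{i\in J}\tau_i\le C\prod_{i\in J}2^{j_i+1}\operatorname{mes}G_i^{j_i}.$$
Summing over $(j_i)$ gives at most $CL^{|J|}$.

Finally, for $i\in I$ the function $\chi_i$ vanishes unless $\lambda_i$ lies in one of at most $n$ fixed dyadic intervals. Each of them has measure $\log2$ with respect to $d\lambda_i/\lambda_i$. □

**Proof of Theorem 3.1.** *Step 1: the area formula.* Write $e_i=(\eta_i,e_{i\ell})$ in the coordinates above. If $e\in Q$, then $\eta_i\in[-1,1]^d$. Define $\Psi(q,\lambda_1,\dots,\lambda_m,\eta_1,\dots,\eta_{m-1}):=e$ by
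$$\eta_m:=\sum_{i\le m}\xi_i-\sum_{i<m}\eta_i,\qquad e_{i\ell}:=w_i-q\cdot\eta_i\quad(i\le m).$$
These are the budget equations and $d$ of the market clearing equations, and they imply the remaining one. So $\widetilde N(e)$ is the number of preimages of $e$ at which all $\chi_i=1$.

Put
$$\zeta_i:=\xi_i-\eta_i,\qquad M:=\sum_{i\le m}(S_i+\mu_i\zeta_i^T).$$
Then $\sum\zeta_i=0$. Modulo $d\eta_i$, the form $de_{i\ell}$ equals $\vartheta_i:=dw_i-\eta_i\cdot dq$. By (4),
$$d\sum_{i\le m}\eta_i=\sum_{i\le m}\mu_i\vartheta_i-M\,dq.$$
Also, $\vartheta_i=\tau_i\,d\lambda_i$ modulo $dq$. Row operations therefore give $|\det\Psi'|=|\det M|\prod_i\tau_i$. By the area formula [3, 3.2.3],
$$\int_Q\widetilde N(e)\,de=\int_{\Psi^{-1}(Q)}|\det M|\prod_{i\le m}\chi_i\tau_i. \tag{5}$$

*Step 2: expansion of the determinant.* Expand $\det M=D(M,\dots,M)$ by multilinearity into $(2m)^d$ terms. By Lemma 2.3(b), a term vanishes if some $\mu_i\zeta_i^T$ occurs twice. It also vanishes if all $m$ of these matrices occur, because $\sum\zeta_i=0$. Each remaining term has the form
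$$D\big((\mu_i\zeta_i^T)_{i\in I},\mathbf S\big),\qquad r:=|I|\le m-1,\qquad\mathbf S=(S_{j_1},\dots,S_{j_{d-r}}).$$
On $\Psi^{-1}(Q)$ we have $|\zeta_i|\le C$. By Lemma 2.3, the absolute value of the term is at most $C\sqrt{D_1D_2}$, where
$$D_1:=D\big((\mu_i\mu_i^T)_{i\in I},\mathbf S\big),\qquad D_2:=D(\mathrm{Id},\dots,\mathrm{Id},\mathbf S).$$

Fix such a term and let $\mathcal A:=I\cup\{j_1,\dots,j_{d-r}\}\cup\{m\}$, so that $|\mathcal A|\le\ell$. The functions $D_1,D_2$ depend only on $q$ and $(\lambda_i)_{i\in\mathcal A}$. From now on we drop the constraint $e_m\in[a,a+1]^\ell$.

For $i\notin\mathcal A$ and fixed $q$, the map $(\lambda_i,\eta_i)\mapsto e_i$ is injective with Jacobian $\tau_i$. Since $e_i$ lies in a unit cube, integration in these variables contributes a factor at most $1$. For $i\in\mathcal A\setminus\{m\}$, integration in $\eta_i$ contributes at most $2^d$. Hence the contribution of the term to (5) is at most
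$$C\Big(\int D_1\,d\varpi\Big)^{1/2}\Big(\int D_2\,d\varpi\Big)^{1/2},\qquad d\varpi:=dq\prod_{i\in\mathcal A}\chi_i\tau_i\,d\lambda_i. \tag{6}$$

*Step 3: the two integrals.* Let $J$ be the set of indices occurring at least twice among $j_1,\dots,j_{d-r}$, and let $k:=|J|$. Then $r+2k\le d$.

In $\int D_2\,d\varpi$, integrate first in $\lambda_i$ for each $i\in\mathcal A\setminus J$. If $S_i$ does not occur in $\mathbf S$, this gives a factor at most $C$, by Lemma 3.2. If it occurs once, then by multilinearity and monotonicity we may replace it by $\bar S_i\le T$. All arguments of the resulting mixed discriminant are at most $T+\sum_{i\in J}S_i$. Lemma 2.3(a) and Lemma 3.3, applied to the pair $(\emptyset,J)$, give
$$\int D_2\,d\varpi\le CL^k.$$

In $\int D_1\,d\varpi$, treat the indices in $\mathcal A\setminus(I\cup J)$ in the same way. For $i\in I$, move the weight $\tau_i$ into the argument $\mu_i\mu_i^T$ and apply both inequalities (3). The measure $\tau_i\,d\lambda_i$ is thereby replaced by $d\lambda_i/\lambda_i$, and all arguments become at most $T+\sum_{i\in I}A_i+\sum_{i\in J\setminus I}S_i$. Lemma 3.3, applied to the pair $(I,J\setminus I)$, gives
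$$\int D_1\,d\varpi\le Cn^rL^k.$$
Thus (6) is at most $Cn^{r/2}L^k$. Summing over the terms proves the theorem. □

## 4. A quantitative version of Debreu's theorem

Fix $0<a<b$ and utility functions $u_1,\dots,u_m$. Put $Q:=[a,b]^{m\ell}$, $g_i(t):=u_i(t\mathbf 1)$ and
$$\overline N:=\frac1{\operatorname{mes}Q}\int_QN(e)\,de,\qquad\kappa:=1+\max_{i\le m}\log\frac{g_i'(a/2)}{g_i'(2mb)}.$$
The number $\kappa$ is always finite. If all $u_i$ satisfy $(R_\gamma)$, then
$$\kappa\le1+\gamma\log(4mb/a). \tag{7}$$
From now on $C$ denotes a quantity $c_1m^{c_2}$, where $c_1$ depends only on $\ell$ and $b/a$, and $c_2$ only on $\ell$.

**Theorem 4.1.** *Let $u_1,\dots,u_m$ be utility functions in the sense of Definition 2.5. Then $N$ is measurable on $Q$, and the following assertions hold.*

(a) $\overline N\le C\kappa^{(\ell-1)/2}$.

(b) *If all $u_i$ satisfy $(U_\alpha)$, then $\overline N\le C\alpha^{-(\ell-1)/2}\kappa^{(\min\{m,\ell\}-1)/2}$.*

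*If all $u_i$ satisfy $(R_\gamma)$, then $\kappa$ may be replaced by $1+\gamma$ in both bounds.*

Rescaling all bundles by a common factor changes neither $\overline N$, $\kappa$, $b/a$ nor the hypotheses. So we assume $b=a+1$ and put $\beta:=mb$. Define the nonempty compact convex sets
$$K_i:=\{(s,x):0\le x\le\beta\mathbf 1,\ g_i(a)\le s\le u_i(x)\},$$
and let $h_i$ be given by (2). Let $\mathcal E$ be the set of all $(e,p,x,\lambda)\in Q\times\Delta\times(\mathbb R^\ell_+)^m\times(0,\infty)^m$ such that $\sum x_i=\sum e_i$ and, for every $i$,
$$p\cdot x_i=p\cdot e_i,\qquad\lambda_iu_i(x')-p\cdot x'\le\lambda_iu_i(x_i)-p\cdot x_i\quad\text{for all }x'\in\mathbb R^\ell_+. \tag{8}$$
Finally, put $G_i:=\{(\lambda_i,u_i(x_i)):(e,p,x,\lambda)\in\mathcal E\}$.

**Lemma 4.2.** (a) *A vector $p$ is an equilibrium price for $e\in Q$ if and only if $(e,p,x,\lambda)\in\mathcal E$ for some $x,\lambda$. In that case $(u_i(x_i),x_i)$ attains the maximum defining $h_i(\lambda_i,p)$.*

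(b) *The sets $\mathcal E$ and $G_i$ are compact, and $N$ is Borel on $Q$.*

(c) *One has $n(G_i)\le C\kappa$ and $L(G_i)\le C\kappa$. If $u_i$ satisfies $(U_\alpha)$, then $L(G_i)\le2\beta/\alpha$.*

**Proof.** (a) Conditions (8) imply that $x_i$ is optimal on its budget set.

Conversely, at an equilibrium we have $x_i\le\beta\mathbf 1$ and $g_i(a)\le u_i(e_i)\le u_i(x_i)\le g_i(\beta)$. The bundle $(a/2)\mathbf 1$ is a Slater point, so the budget constraint has a Kuhn–Tucker multiplier [14, §28]. The multiplier is positive, since $g_i(2\beta)>u_i(x_i)$. Its reciprocal $\lambda_i$ satisfies (8). The bounds just stated show that $(u_i(x_i),x_i)\in K_i$, and by (8) this point is a maximizer.

(b) For a point of $\mathcal E$, write $u_i(x_i)=g_i(t)$ with $t\in[a,\beta]$. Testing (8) with $(a/2)\mathbf 1$ and with $2\beta\mathbf 1$ gives
$$a/2\le\lambda_i\big(g_i(t)-g_i(a/2)\big)\le\lambda_i\beta g_i'(a/2),$$
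$$\lambda_i\beta g_i'(2\beta)\le\lambda_i\big(g_i(2\beta)-g_i(t)\big)\le2\beta.$$
Therefore
$$\frac{a}{2\beta g_i'(a/2)}\le\lambda_i\le\frac{2}{g_i'(2\beta)}. \tag{9}$$
Conditions (8) pass to limits by upper semicontinuity, so $\mathcal E$ is compact. On $\mathcal E$ the function $u_i(x_i)=(h_i(\lambda_i,p)+p\cdot x_i)/\lambda_i$ is continuous, so $G_i$ is compact. Since the graph of the equilibrium price correspondence over $Q$ is compact, each set $\{N\ge k\}$ is $\sigma$-compact.

(c) The bound on $n(G_i)$ follows from (9). Let $(\lambda,s),(\lambda',s')\in G_i$. Testing (8) for the first pair with the bundle of the second gives $\lambda(s'-s)\le\beta$. Hence $2^j\operatorname{diam}G_i^j\le\beta$, and so $L(G_i)\le\beta\,n(G_i)\le C\kappa$.

Under $(U_\alpha)$, test (8) with $x_i+t'\mathbf 1$ and let $t'\downarrow0$. This gives $\alpha\lambda_ig_i'(t)\le1$. Thus $g_i(t)\in G_i^j$ implies $\alpha2^jg_i'(t)\le1$. Since $g_i$ is Lipschitz on $[a,\beta]$,
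$$L(G_i)\le\int_a^\beta g_i'(t)\sum_{j:\ \alpha2^jg_i'(t)\le1}2^j\,dt\le\frac{2\beta}\alpha.\qquad\square$$

Every nonempty compact convex set is a Hausdorff limit of smooth ones: regularize the support function [16, Section 3.4] and add a small ball. Choose smooth sets $K_i^\nu\to K_i$, $\nu=1,2,\dots$, with $|x|\le R:=\sqrt\ell\,\beta+1$ on each of them.

Let $\widehat G_i\subset(0,\infty)\times\mathbb R$ be the closed $\delta$-neighborhood of $G_i$, with $\delta$ small. As $\delta\downarrow0$, the compact sets $\widehat G_i^j$ decrease to $G_i^j$, and only finitely many $j$ are involved. We may therefore fix $\delta$ so that
$$n(\widehat G_i)=n(G_i),\qquad L(\widehat G_i)\le L(G_i)+1. \tag{10}$$
Let $\widetilde N_\nu$ be the counting function of Theorem 3.1 for the sets $K_i^\nu$ and $\widehat G_i$.

**Proposition 4.3.** *For almost every $e\in Q$, one has $N(e)\le\liminf_\nu\widetilde N_\nu(e)$.*

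**Proof.** Call $(s,\lambda,p)\in\mathbb R^m\times\mathbb R^m\times\mathbb R^\ell$ a *solution for $e$* if $p\cdot\mathbf 1=1$ and there are $x_i$ such that $(s_i,x_i)\in K_i$ attains $h_i(\lambda_i,p)$, with $p\cdot x_i=p\cdot e_i$ and $\sum x_i=\sum e_i$. We encode solutions as preimages under a locally Lipschitz map.

Consider the compact convex set
$$\mathcal K:=\Big\{\Big(s_1,\dots,s_m,-\sum_ix_i\Big):(s_i,x_i)\in K_i\Big\}\subset\mathbb R^{m+\ell}$$
and its metric projection $\Pi$, which is $1$-Lipschitz. For $z\in\mathbb R^{m+\ell}$, let $\rho$ be the sum of the last $\ell$ coordinates of $z-\Pi z$. On the open set where $\rho>0$, define $s,\omega,\lambda,p$ by
$$\Pi z=(s,-\omega),\qquad z-\Pi z=\rho\,(\lambda,p).$$
These are locally Lipschitz functions of $z$, and $p\cdot\mathbf 1=1$. In the coordinates of Section 3, define $\Phi(z,\eta_1,\dots,\eta_{m-1}):=(e,\rho)$ by
$$e_i:=\big(\eta_i,\ \lambda_is_i-h_i(\lambda_i,p)-q\cdot\eta_i\big)\quad(i<m),\qquad e_m:=\omega-\sum_{i<m}e_i.$$
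Since $m+\ell+(m-1)d=m\ell+1$, this is a locally Lipschitz map between spaces of equal dimension.

A vector $(\lambda,p)$ is normal to $\mathcal K$ at $(s,-\sum x_i)$, where $(s_i,x_i)\in K_i$, exactly when each $(s_i,x_i)$ attains $h_i(\lambda_i,p)$. In that case $\lambda_is_i-h_i(\lambda_i,p)=p\cdot x_i$. So the definition of $\Phi$ expresses market clearing and the first $m-1$ budget equations, which imply the last one. Consequently, for every $\rho>0$, the formula
$$z=\Big(s,-\sum_ie_i\Big)+\rho(\lambda,p)$$
gives a bijection between the solutions for $e$ and the points of $\Phi^{-1}(e,\rho)$.

The same construction for the sets $K_i^\nu$ gives maps $\Phi_\nu$. Support functions and metric projections converge locally uniformly under Hausdorff convergence. Hence, on any compact subset of the domain of $\Phi$, the maps $\Phi_\nu$ are eventually defined and converge uniformly to $\Phi$. The associated functions $s,\lambda,p$ converge in the same way.

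By Proposition 2.1 and Fubini's theorem, for almost every $e\in Q$ there is $\rho>0$ such that $(e,\rho)$ is a Rader regular value of $\Phi$. Fix such a pair, and take any finite number $k\le N(e)$ of distinct equilibrium prices. By Lemma 4.2(a), they give $k$ points of $\Phi^{-1}(e,\rho)$ with distinct $p$, with $|q|\le1$ and with $(\lambda_i,s_i)\in G_i$.

Apply Lemma 2.2 to small balls around these points. For large $\nu$, each ball contains a point of $\Phi_\nu^{-1}(e,\rho)$. If the balls are small enough and $\nu$ is large enough, the resulting solutions for the sets $K_i^\nu$ have distinct prices, $q\in P$ and $(\lambda_i,s_i)\in\widehat G_i$. Hence $\widetilde N_\nu(e)\ge k$ for all large $\nu$. □

**Proof of Theorem 4.1.** Measurability was shown in Lemma 4.2(b). Proposition 4.3 and Fatou's lemma give
$$\overline N\le\liminf_\nu\int_Q\widetilde N_\nu(e)\,de.$$
By Lemma 4.2(c) and (10), Theorem 3.1 applies with $n=L=C\kappa$. Since $r+2k\le d$, we have $n^{r/2}L^k\le C\kappa^{d/2}$. This proves (a).

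Under $(U_\alpha)$ we may take $L=1+2\beta/\alpha$ instead. Since $r\le\min\{m-1,d\}$ and $k\le d/2$, we obtain (b). The last assertion follows from (7). □

**Remark 4.4.** The function $N$ depends only on the preferences. So $\kappa$ may be computed from whichever concave representations make it smallest. The proof uses Rader regular values because our hypotheses do not provide the essential smoothness required by the theorem on Clarke regular values in [4]. □

## 5. Sharpness and some applications

### 5.1. Sharpness of the exponents

The extremal economies are perturbations of a Cobb–Douglas economy. Their expenditure shares oscillate with income, with amplitude of order $\gamma^{-1/2}$ and frequency of order $\gamma$.

**Theorem 5.1.** *Let $m,\ell\ge2$, $r:=\min\{m,\ell\}-1$ and $0<\alpha<1$. For all large $\gamma$ there are utility functions $u_1^\gamma,\dots,u_m^\gamma$ with the following properties.*

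(a) *They are real analytic with negative definite Hessian on $(0,\infty)^\ell$ and satisfy $(U_\alpha)$. Their relative risk aversion is at most $\gamma$ along every ray from the origin in $(0,\infty)^\ell$. In particular, they satisfy $(R_\gamma)$.*

(b) *The numbers $N_\gamma(e)$ of equilibrium prices satisfy*
$$\liminf_{\gamma\to\infty}\gamma^{-r/2}N_\gamma(e)>0\quad\text{for almost every }e\in(0,\infty)^{m\ell}.$$
*Consequently, $\liminf_{\gamma\to\infty}\gamma^{-r/2}\overline N_\gamma>0$ for all $0<a<b$.*

**Proof.** *Construction.* Fix $0<\theta<1/(12\ell)$ with $\big(\frac{1-\theta}{1+\theta}\big)^2\ge\alpha$. Define $\varepsilon>0$ by $\gamma=1+3\varepsilon^{-2}$, and assume $\varepsilon\le1/\ell$. Let
$$F(t):=\int_0^t\frac{dt'}{1-\theta\sin(t'/\varepsilon^2)},\qquad\text{so that}\qquad\frac1{1+\theta}\le F'\le\frac1{1-\theta}.$$
For $i\le r$, let $f_i\in\mathbb R^\ell$ have entry $1$ in position $i$, entry $-1$ in position $\ell$, and zeros elsewhere. Put $\sigma^i(\delta):=\mathbf 1/\ell+\delta f_i$ for $\delta\in\mathbb R$. In the variables $y_k=\log x_k$, define
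$$\varphi_i:=\varepsilon^{-2}\sigma^i(\varepsilon)\cdot y,\qquad v_i:=F(\varepsilon^2\varphi_i)-\varepsilon f_i\cdot y,\qquad u_i:=-\exp(-v_i/\varepsilon^2).$$
For $i>r$, let $u_i:=\mathbf 1\cdot y/\ell$. On the boundary of the orthant, put $u_i:=-\infty$ for all $i$.

*Proof of* (a). For $i>r$, the function $u_i$ is the logarithm of the geometric mean. Its relative risk aversion is $1$, and it satisfies $(U_1)$ by Example 2.7.

Let $i\le r$ and omit the index. With $F'$ evaluated at $\varepsilon^2\varphi$, we have
$$\nabla_yv=F'\,\sigma(\varepsilon\theta\sin\varphi). \tag{11}$$
All components of this gradient lie in $[1/(3\ell),2]$. So $u$ is increasing and tends to $-\infty$ at the boundary of the orthant. Since $F''=\theta\varepsilon^{-2}(F')^2\cos\varphi$ and $F'\sigma(\varepsilon)=\nabla_yv+\varepsilon f$,
$$\nabla_y^2v=\theta\varepsilon^{-2}\cos\varphi\,(\nabla_yv+\varepsilon f)(\nabla_yv+\varepsilon f)^T\le2\theta\varepsilon^{-2}\,\nabla_yv\,\nabla_yv^T+4\theta\,\mathrm{Id}.$$
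The matrix $\operatorname{diag}(x)\,\nabla_x^2u\,\operatorname{diag}(x)$ is a positive multiple of
$$\nabla_y^2v-\operatorname{diag}(\nabla_yv)-\varepsilon^{-2}\nabla_yv\,\nabla_yv^T\le\Big(4\theta-\frac1{3\ell}\Big)\mathrm{Id}<0.$$
Hence $u$ is a utility function with negative definite Hessian. The relative risk aversion of $t\mapsto u(tx)$ equals
$$1+\varepsilon^{-2}F'-F''/F'=1+\varepsilon^{-2}F'(1-\theta\cos\varphi)\le\gamma.$$

To check $(U_\alpha)$, define $c(x)$ by $u(x)=u(c(x)\mathbf 1)$, that is, $F(\log c)=F(\varepsilon^2\varphi)-\varepsilon f\cdot y$. The mean value theorem gives $\log c=\sigma(\delta')\cdot y$ for some $|\delta'|\le\varepsilon\theta$. By the weighted inequality of arithmetic and geometric means, $c\sum_k\sigma_k(\delta')/x_k\ge1$. All coordinates of $\sigma(\delta')$ and of $\sigma(\varepsilon\theta\sin\varphi)$ lie between $(1-\theta)/\ell$ and $(1+\theta)/\ell$. Therefore (11) yields
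$$\mathbf 1\cdot\nabla c=\frac{F'(\varepsilon^2\varphi)}{F'(\log c)}\;c\sum_k\frac{\sigma_k(\varepsilon\theta\sin\varphi)}{x_k}\ge\Big(\frac{1-\theta}{1+\theta}\Big)^2\ge\alpha.$$
Integration in the direction $\mathbf 1$ gives $(U_\alpha)$.

*Proof of* (b). Fix $e$ and put $\omega:=\sum e_i$. For $\delta\in\mathbb R^r$ near $0$, the linear system
$$p_k\omega_k=\frac1\ell+\sum_{i\le r}\delta_i\,(p\cdot e_i)\,(f_i)_k\qquad(k\le\ell) \tag{12}$$
has a unique solution $p(\delta)$. It is positive and smooth in $\delta$, and it satisfies $p\cdot\omega=1$. Put $w_i:=p\cdot e_i$. Since $\delta_i=(p_i\omega_i-1/\ell)/w_i$, different values of $\delta$ give nonproportional prices.

Define
$$x_{ik}(\delta):=\frac{\sigma^i_k(\delta_i)\,w_i}{p_k}\quad(i\le r),\qquad x_{ik}(\delta):=\frac{w_i}{\ell p_k}\quad(i>r).$$
These bundles satisfy the budget equations, and they clear the markets by (12). They are optimal for $i>r$. For $i\le r$, formula (11) shows that $\nabla u_i(x_i(\delta))$ is a positive multiple of $p$ provided that
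$$\delta_i=\varepsilon\theta\sin\big(\varepsilon^{-2}H_{\varepsilon,i}(\delta)\big),\qquad\text{where }H_{\varepsilon,i}(\delta):=\sum_k\sigma_k^i(\varepsilon)\log x_{ik}(\delta). \tag{13}$$
Thus each small solution $\delta$ of the system (13) gives, after normalization, a different equilibrium price.

The map $H_\varepsilon(\delta)\in\mathbb R^r$ is smooth in $(\varepsilon,\delta)$ near $(0,0)$, and
$$H_{0,i}=\frac1\ell\sum_k\log\sigma_k^i(\delta_i)+\log w_i-\frac1\ell\sum_k\log p_k.$$
The first and last terms have derivative zero at $\delta=0$, because $\sum_k\sigma^i_k=\sum_kp_k\omega_k=1$ and all these summands equal $1/\ell$ there. By (12),
$$\frac{\partial H_{0,i}}{\partial\delta_j}(0)=\frac{w_j}{w_i}\Big(\frac{e_{ij}}{\omega_j}-\frac{e_{i\ell}}{\omega_\ell}\Big)\qquad(i,j\le r).$$
The determinant of this matrix is a rational function of $e$. It is not identically zero: since $r<m$, the shares $e_{ik}/\omega_k$ with $i\le r$ can be arbitrary small positive numbers. So it is nonzero for almost every $e$. Fix such an $e$.

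We use the maximum norm on $\mathbb R^r$. By the inverse function theorem with parameter, there are $\rho,\Lambda>0$ such that, for all small $\varepsilon$, the map $H_\varepsilon$ has a $\Lambda$-Lipschitz local inverse on the cube of radius $\rho$ about $H_\varepsilon(0)$, sending the center to $0$. For small $\varepsilon$, the injective continuous map
$$\delta(\phi):=H_\varepsilon^{-1}(\varepsilon^2\phi)$$
is therefore defined on the cube $B$ of radius $\theta/(\Lambda\varepsilon)$ about $\varepsilon^{-2}H_\varepsilon(0)$. On $B$ it satisfies $|\delta(\phi)|\le\varepsilon\theta$.

The cube $B$ contains at least $c_0\varepsilon^{-r}$ of the disjoint cubes $2\pi z+[-\pi/2,\pi/2]^r$, $z\in\mathbb Z^r$, where $c_0>0$ does not depend on $\varepsilon$. Each of these cubes is mapped into itself by
$$\phi\mapsto\Big(2\pi z_i+\arcsin\frac{\delta_i(\phi)}{\varepsilon\theta}\Big)_{i\le r}.$$
By Brouwer's theorem this map has a fixed point $\phi$, and then $\delta(\phi)$ solves (13). Hence $N_\gamma(e)\ge c_0\varepsilon^{-r}$ for all small $\varepsilon$. The assertion about the means follows from Fatou's lemma. □

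**Remark 5.2.** Theorem 5.1 shows that the exponent in Theorem 4.1(a) is optimal for $m\ge\ell$, and that the exponent of $\kappa$ in Theorem 4.1(b) is optimal for every $\alpha<1$. For $m<\ell$ and without $(U_\alpha)$, our results only place the optimal exponent between $(m-1)/2$ and $(\ell-1)/2$. □

### 5.2. Some applications

Markov's inequality turns Theorem 4.1(a) into an estimate of Balasko's type that is uniform over preferences.

**Corollary 5.3.** *Let all $u_i$ satisfy $(R_\gamma)$. Then the proportion of endowments in $Q$ with at least $n$ equilibrium prices is at most $C(1+\gamma)^{(\ell-1)/2}/n$. In particular, if this proportion is at least $1/2$, then $1+\gamma\ge(n/2C)^{2/(\ell-1)}$.*

For utility functions that are homogeneous of degree one, we have $\kappa=1$. This gives the following bound.

**Corollary 5.4.** *If the preferences of every consumer can be represented by a utility function that is positively homogeneous of degree one, then $\overline N\le C$.*

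This covers linear, Leontief and nested CES preferences with arbitrary parameters. It also covers expected utility with constant relative risk aversion of any size and with heterogeneous beliefs. Mantel's theorem [7] allows homothetic economies to have arbitrarily many equilibria at a given endowment. Corollary 5.4 shows that such economies can have $n$ equilibria only on a proportion at most $C/n$ of $Q$.

**Example 5.5.** Let each $u_i$ be the minimum of a finite family of affine functions with nonnegative gradients, so that it is a continuous selection in the sense of [4]. Suppose that the coordinate sum of every gradient lies in $[2^{-k},2^k]$, where $k\ge1$. Then $\kappa\le1+2k\log2$, and Theorem 4.1(a) gives
$$\overline N\le Ck^{(\ell-1)/2}.$$
The bound does not depend on the number of affine pieces. Here demand can be multivalued and the bordered Hessian determinants vanish almost everywhere, so the hypotheses of [2, 11] are not satisfied. □
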